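\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{Nearly Tight Dimension Dependence for Nonconvex Zeroth-Order Distributed
Optimization with Independent Random Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how far the $\mathcal{O}(d/\epsilon)$ oracle complexity of
variance-reduced distributed zeroth-order optimization can be lowered when the $N$
local objectives are smooth and their average has low effective dimension. We
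consider all algorithms built from the usual estimators in the limit of vanishing
smoothing radius: full-gradient snapshots, and derivatives along independent random
directions, each direction being used at up to two points. Communication is
unrestricted. If the average depends on $r$ unknown directions, the optimal cost per
agent is $\tilde\Theta(\sqrt{dr/N}/\epsilon)$ with spherical directions and
$\Theta(d/(\sqrt N\epsilon))$ with coordinate directions. If the curvature of the
average is dominated by a fixed matrix of trace $\tau\in[1,d/\sqrt N]$, the optimal
cost with spherical directions is $\tilde\Theta((d^2\tau/N)^{1/3}/\epsilon)$. With
smoothness and initial gap normalized to one, these statements hold for $N\ge2$,
$1/\epsilon\ge\sqrt{Ndr}$ and $r\gtrsim\ln^2(Nd/\epsilon)$, where
$r\approx(Nd\tau^2)^{1/3}$ in the trace case. A single agent with spherical directions
needs only $\mathcal{O}(r/\epsilon)$ or $\mathcal{O}(\tau/\epsilon)$ calls. A second
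agent therefore creates a polynomial dependence on $d$ that no variance reduction
scheme in this model can remove.
\end{abstract}

\section{Introduction}
Suppose that $N$ agents, linked by a connected network, seek a stationary point of
\begin{equation}\label{eq:problem}
f(x)=\frac1N\sum_{i=1}^Nf_i(x),\qquad x\in\R^d .
\end{equation}
The function $f_i$ is smooth, possibly nonconvex, and accessible only to agent $i$,
which estimates its derivatives by finite differences. The goal is a point $x$ with
$\E\|\nabla f(x)\|^2\le\epsilon$.

For one agent, the $2$-point estimator achieves this with $\mathcal{O}(d/\epsilon)$
function values~\cite{nesterov}. It also benefits from low effective dimension
without being told the relevant directions: $d$ can be replaced by a normalized
trace of the curvature~\cite{mezo,yue,dpzero,ptj}. Tang, Zhang and Li~\cite{tzl}
observed that the estimator behaves worse in a network. The local gradients stay
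large at a stationary point, and differences taken along independent directions do
not cancel. Mu, Tang, Song and Li~\cite{mu} addressed this with VR-GE, a PAGE-type
estimator~\cite{page} that evaluates one random coordinate at two consecutive
iterates and occasionally takes a $2d$-point snapshot. Together with gradient
tracking it needs $\mathcal{O}(d/\epsilon)$ values per agent, and $\Theta(1)$ per
iteration on average. Zhang and Tang~\cite{zivr} removed the snapshots for strongly
convex problems, again with a bound linear in $d$. Variance reduction thus recovers
the worst-case rate of a single agent. We ask whether it can also recover the single
agent's independence of the ambient dimension.

The lower bounds known to us do not answer this question. Carmon et
al.~\cite{carmon} proved that $\Omega(1/\epsilon)$ gradients are needed for one
function, and Peng, Tang and Jia~\cite{dwh} obtained $\Omega(N+\sqrt N/\epsilon)$ for
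individually smooth finite sums. Xia and Yuan~\cite{xy} proved that
$\Omega(d/\epsilon)$ exact values are needed in high dimension, with no restriction
on the effective dimension. The closest work is~\cite{ptj}, which shows that
\emph{deterministic} methods for a single function pay a factor depending on $d$ even
when the curvature trace is small, while randomized methods do not.

We show that with two or more agents, independent random directions also incur such
a factor, and we determine it up to the square root of a logarithm
(Table~\ref{tab}). The upper bounds come from a projected variant of VR-GE. The lower
bounds apply to every algorithm that uses the estimators of Section~\ref{sec:oracle},
whatever its memory and communication. Two features of the model matter. The
estimators are taken in the limit of vanishing smoothing radius. Also, low effective
dimension is assumed for $f$ alone, just as gradient dominance is in~\cite{mu}. The
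local objectives may therefore contain smooth terms that cancel in the sum, such as
transfers between agents.

\begin{table}[h]
\centering\small
\caption{Sampling Cost per Agent, with $T=L\Delta/\epsilon$}\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lcc}
\toprule
 & $f$ has rank $r$ & $f$ has trace $\tau$\\
\midrule
one agent, or one shared spherical direction & $\mathcal{O}(rT)$ & $\mathcal{O}(\tau T)$\\
VR-GE with gradient tracking, fixed network~\cite{mu} & $\mathcal{O}(dT)$ & $\mathcal{O}(dT)$\\
\midrule
\textbf{optimal, independent coordinate directions} & $\Theta(dT/\sqrt N)$ & --\\
\textbf{optimal, independent spherical directions}
 & $\tilde\Theta(\sqrt{dr/N}\,T)$ & $\tilde\Theta((d^2\tau/N)^{1/3}\,T)$\\
\bottomrule
\end{tabular}

\smallskip
The last two rows hold under the conditions of Theorem~\ref{thm:lower}.
\end{table}

Several ingredients are borrowed. Growing a subspace from gradients is due to Cosson
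et al.~\cite{cosson}, and restarting it under a trace bound to~\cite{ptj}. Hidden
chains come from~\cite{carmon}, and spreading a hidden direction over all components
from~\cite{dwh}. A separate block for the costly direction, nested chains, and
Gaussian feature noise all appear in~\cite{xy}. The main new ingredient is a random
function that one agent adds and another subtracts. It vanishes outside a prescribed
region, and every pair of its directional derivatives is nearly uninformative, even
at the boundary of that region (Lemmas~\ref{lem:gain} and~\ref{lem:mask}).

\smallskip
\textbf{Notations:} We write $\|\cdot\|$ for Euclidean, Hilbert and operator norms,
$\|\cdot\|_F$ for the Frobenius norm, and $P_V$ for the orthogonal projection onto
$V$. The unit sphere is $\mathbb{S}_{d-1}$ and the standard basis is
$e_1,\dots,e_d$. The letters $c,C$ denote positive absolute constants that may change
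from line to line, and $a\lesssim b$ means $a\le Cb$. The notation $\tilde\Theta$
hides a factor $\sqrt{\ln(NdT)}$.

\section{Formulation and Preliminaries}
\subsection{Problem Formulation}
We always impose Assumption~\ref{as:smooth}, together with one of the other two.

\begin{assumption}\label{as:smooth}
Every $\nabla f_i$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.
\end{assumption}

\begin{assumption}[rank $r$]\label{as:rank}
We have $f(x)=f(\Pi x)$ for an orthogonal projection $\Pi$ of rank at most $r$, where
$1\le r\le d$.
\end{assumption}

\begin{assumption}[trace $\tau$]\label{as:trace}
There is a matrix $H\succeq0$ with $\tr H\le\tau L$ such that
\[
|\ip{\nabla f(x)-\nabla f(x')}{x-x'}|\le(x-x')^TH(x-x')\qquad\text{for all }x,x'.
\]
Here $1\le\tau\le d/\sqrt N$, and we set
$r=\lfloor(Nd\tau^2)^{1/3}\rfloor\in[1,d]$.
\end{assumption}

Algorithms know the scalar parameters, but not $\Pi$ or $H$. We put
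$T=L\Delta/\epsilon$ and $\Lambda=\ln(NdT)$.

\subsection{Preliminaries on Gradient Estimators}\label{sec:oracle}
The estimators in~\cite{tzl,mu} are built from the quotients
$(f_i(x+uz)-f_i(x-uz))/(2u)$. Letting $u\to0$ gives two kinds of calls.
\begin{itemize}
\item A \emph{directional call} names an agent $i$ and two points $x,x'$. A direction
$z$ is then drawn independently of the past. The call returns $z$,
$\ip{\nabla f_i(x)}{z}$ and $\ip{\nabla f_i(x')}{z}$, and costs $1$.
\item A \emph{snapshot} names $i$ and $x$, returns $\nabla f_i(x)$, and costs $d$.
\end{itemize}
The law of $z$ is fixed in advance. It is uniform on $\mathbb{S}_{d-1}$
(\emph{spherical}) or on $\{e_1,\dots,e_d\}$ (\emph{coordinate}). An algorithm is any
measurable randomized rule that chooses calls from all earlier answers of all agents
and finally outputs a point. Its \emph{cost per agent} is its expected total cost
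divided by $N$. The limits as $u\to0$ of the methods in~\cite{tzl,mu} are algorithms
in this sense.

For comparison, let $N=1$ and let $z$ be spherical. Under Assumption~\ref{as:trace},
identity~\eqref{eq:moments} shows that the step
$x\mapsto x-\frac{d}{3\tau L}\ip{\nabla f(x)}{z}z$ decreases $f$ by at least
$\|\nabla f(x)\|^2/(6\tau L)$ in expectation. This is the known
$\mathcal{O}(\tau T)$ bound. It covers rank $r$ by taking $H=L\Pi$, and it also
applies to several agents if they are allowed to share $z$.

\section{Our Algorithm}
The increment of a recursive estimator has variance of order $d$ because its error
is spread over all directions. For spherical $z$, projecting onto an $r$-dimensional
subspace reduces this to order $r$. Algorithm~\ref{alg} learns such a subspace from
its snapshots. Let $\omega=r+2$ for spherical directions and $\omega=d$ for
coordinate directions, and set
\[
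q=\min\Big\{1,\sqrt{d\omega/N}\Big\},\qquad p=\frac qd,\qquad
\alpha=\frac{q}{4L}\sqrt{\frac{N}{d\omega}} .
\]
Sums over agents are computed exactly, for instance along a spanning tree. When
$N\le d\omega$ we have $q=1$ and $p=1/d$, the snapshot probability suggested
in~\cite{mu}.

\begin{algorithm}[h]
\caption{Variance-Reduced Descent on a Learned Subspace}\label{alg}
Set $x=0$ and $V=\{0\}$, and obtain $\nabla f(0)$ from snapshots. While
$\|\nabla f(x)\|^2>\epsilon$, make a \emph{pass}:
\begin{enumerate}
\item Let $v$ be the unit vector along $(I-P_V)\nabla f(x)$. Set
$x\leftarrow\textsc{Descend}(x,\spn\{v\})$.
\item Set $V\leftarrow V+\spn\{v\}$. If $\dim V=r+1$, reset $V\leftarrow\{0\}$.
\item Set $x\leftarrow\textsc{Descend}(x,V)$.
\end{enumerate}
$\textsc{Descend}(x,V)$ starts from $g=P_V\nabla f(x)$ and repeats the following
\emph{step}:
\begin{enumerate}
\item[a.] Set $x'\leftarrow x$ and $x\leftarrow x-\alpha g$. Draw one
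$\zeta\sim\mathrm{Ber}(p)$ for all agents.
\item[b.] If $\zeta=1$, all agents take a snapshot at $x$. Set
$g\leftarrow P_V\nabla f(x)$, and return $x$ if $\|g\|^2\le\epsilon/8$.
\item[c.] If $\zeta=0$, each agent is active independently with probability $q$.
Every active agent makes a directional call at $(x,x')$, and
\[
g\leftarrow g+\frac{d}{qN}\sum_{i\text{ active}}
\ip{\nabla f_i(x)-\nabla f_i(x')}{z_i}\,P_Vz_i .
\]
\end{enumerate}
\end{algorithm}

\section{Complexity Results}
\begin{theorem}\label{thm:upper}
Let Assumption~\ref{as:smooth} hold with Assumption~\ref{as:rank} or~\ref{as:trace}.
Algorithm~\ref{alg} stops almost surely at a point with
$\|\nabla f(x)\|^2\le\epsilon$. Its cost per agent is at most
$C\big(dr+T\sqrt{d\omega/N}\big)$.
\end{theorem}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C_0>0$ such that the following holds whenever
\begin{equation}\label{eq:regime}
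N\ge2,\qquad T\ge\sqrt{Ndr},\qquad r\ge C_0\Lambda^2 .
\end{equation}
Consider the class of problems given by Assumptions~\ref{as:smooth}
and~\ref{as:rank}, or the class given by Assumptions~\ref{as:smooth}
and~\ref{as:trace}. Suppose that an algorithm outputs $\hat x$ with
$\E\|\nabla f(\hat x)\|^2\le\epsilon$ on every problem in the class. Then its
worst-case cost per agent is at least
\begin{enumerate}
\item[(i)] $c\,T\sqrt{dr/(N\Lambda)}$ for spherical directions, in either class;
\item[(ii)] $c\,Td/\sqrt N$ for coordinate directions, in the first class.
\end{enumerate}
\end{theorem}

Under~\eqref{eq:regime} the term $dr$ in Theorem~\ref{thm:upper} is dominated, and
the two theorems give the last two rows of Table~\ref{tab}. We note two consequences.

1) With the coordinate directions of VR-GE, the bound $\mathcal{O}(d/\epsilon)$ can be
improved by a factor $\sqrt N$ and no more, even if $f$ depends on only
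polylogarithmically many variables. With spherical directions, $d$ is replaced by the
geometric mean $\sqrt{dr}$.

2) Take $\tau=1$, spherical directions, large $d$, and
$(2d)^{2/3}\le T\le\exp(cd^{1/6})$. One agent needs $\mathcal{O}(T)$ calls, whereas
two agents need $\tilde\Theta(d^{2/3}T)$. The penalty noticed in~\cite{tzl} is
therefore a limit on the information in the samples. Averaging over agents offsets
it only when $N$ is about $d^2$.

\section{Theoretical Analysis}
We prove the theorems here from six lemmas, whose proofs are in the Appendices.

\subsection{Proof of Theorem~\ref{thm:upper}}
Number the steps of all runs of \textsc{Descend} consecutively. Let $x^k$, $g^k$ and
$P_k$ be the point, estimate and projection at the start of step $k$, and put
$D=\alpha\sum_k(\|P_k\nabla f(x^k)\|^2+\|g^k\|^2)$.

\begin{lemma}\label{lem:descent}
Under Assumption~\ref{as:smooth}, $\E D\le4\Delta$.
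\end{lemma}

Let $Y$ be the number of passes started. If
$\|P_k\nabla f(x^{k+1})\|^2>\epsilon/8$, then step $k+1$ belongs to the same run and
contributes more than $\alpha\epsilon/8$ to $D$. The expected number of such steps
$k$ is thus at most $32\Delta/(\alpha\epsilon)$. Every other step ends its run with
conditional probability $p$, so there are at most $2\E Y/p$ of those in expectation.
A step has conditional expected cost at most $pd+q=2q$ per agent. The cost per agent
is therefore at most
\begin{equation}\label{eq:cost}
d+256\,T\sqrt{d\omega/N}+4d\,\E Y .
\end{equation}

Under Assumption~\ref{as:rank}, the vectors $v$ are orthonormal and lie in the range
of $\Pi$. Hence $Y\le r$.

Under Assumption~\ref{as:trace}, consider the first run of a pass, and let
$\psi(s)=\ip{\nabla f(x+sv)}{v}$. A pass starts with
$\|P_V\nabla f(x)\|^2\le\epsilon/8$, so $\psi(0)>0.93\sqrt\epsilon$. Moreover
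$|\psi(s)-\psi(0)|\le|s|\,v^THv$, and $v^THv>0$ because $f$ is bounded below. Thus
$\psi(s)>0.43\sqrt\epsilon>\sqrt{\epsilon/8}$ for $|s|<\sqrt\epsilon/(2v^THv)$, and the
run must leave this interval before it returns. A step taken from $s$ contributes at
least $2|\psi(s)|$ times its length to $D$. The completed run therefore contributes
at least $\epsilon/(3v^THv)$.

The $r+1$ vectors $v$ that lead to a reset are orthonormal, so their values $v^THv$
sum to at most $\tau L$. By Cauchy--Schwarz, their runs contribute at least
$(r+1)^2\epsilon/(3\tau L)$ to $D$. It follows that $\E Y\le r+1+12\tau T/(r+1)$.
Finally, $(r+1)^3\ge Nd\tau^2$ gives $d\tau/(r+1)\le\sqrt{d(r+1)/N}$. In both cases
the expected number of steps is finite, and~\eqref{eq:cost} proves the theorem.\qed

\subsection{Bounding the Information in One Call}
In our hard problems, the answers will be linear measurements of a Gaussian vector.
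The next lemma shows that a random measurement reveals little about any fixed
subspace, provided that no direction dominates the measuring operator.

\begin{lemma}\label{lem:gain}
Let $A,A'$ be linear maps from $\R^d$ to a Hilbert space such that
\begin{equation}\label{eq:flat}
\|\sigma A+\sigma'A'\|^2\le\frac{C_1}{d}\|\sigma A+\sigma'A'\|_F^2
\qquad\text{for all }\sigma,\sigma'\in\R .
\end{equation}
Let $\Pi_0$ and $P$ be orthogonal projections, of rank $n\ge1$ and of rank at most
$d/(2C_1)$ respectively. For $z$ uniform on $\mathbb{S}_{d-1}$, let $P'$ project onto
$\operatorname{range}P+\spn\{Az,A'z\}$. Then $\E\tr(\Pi_0(P'-P))\le136\,C_1n/d$.
\end{lemma}

A signal of dimension $r\ll d$ violates~\eqref{eq:flat}. We repair this by appending
a \emph{mask} $\Psi$. The mask must vanish outside a region $\{a>0\}$, so that it
cannot be learned in advance. A plain cutoff would not work, because near its boundary
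the gradient of the cutoff dominates. As in a Whitney decomposition, we use finer and
finer scales near the boundary.

\begin{lemma}\label{lem:mask}
Let $d\ge5$ and $R_1\ge1$, and let $y$ be a subvector of $x\in\R^d$. Let $a$ be a
smooth function of $y$, with first and second derivatives bounded by an absolute
constant, such that $a\le0$ for $\|y\|\ge R_1$. There is a differentiable map $\Psi$
from $\R^d$ to a separable Hilbert space $\cH$ that vanishes on $\{a\le0\}$ and has
the following properties.
\begin{enumerate}
\item[(a)] Let $S$ be any smooth $\R^n$-valued function of $y$, supported in
$\{a\ge1\}$, with first and second derivatives bounded in operator norm by an
absolute constant. Then the derivatives of $x\mapsto(S,\Psi)\in\R^n\oplus\cH$ at any
two points satisfy~\eqref{eq:flat}, with an absolute constant $C_1\ge1$.
\item[(b)] If $\xi'$ is a standard Gaussian element of $\cH$, then $\ip{\xi'}{\Psi}$
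has a twice continuously differentiable version. With probability at least
$1-\delta$, its Hessian norm is at most $C\sqrt{d\ln(dR_1)+\ln(1/\delta)}$ on all of
$\R^d$.
\end{enumerate}
\end{lemma}

\subsection{Construction of the Hard Problem}
We first build $f$. It has $M=2^J\le T$ stages, which may be far more than its
dimension $r$, so the stages reuse coordinates in the manner of a binary counter.

Fix a smooth nondecreasing $\beta$ that equals $0$ on $(-\infty,1]$ and $1$ on
$[2,\infty)$. Let $\chi=1-\beta$ and $\rho(v)=\chi(\|v\|/5)v$. In every dimension,
$\|\rho\|\le10$ and the first two derivatives of $\rho$ are bounded by $C$.

Each level $\ell=0,\dots,J$ has two blocks of coordinates and a scale
$\lambda_\ell=\lambda_0(3/2)^\ell$. The second block of level $0$ has dimension
$n=\lfloor r/2\rfloor$. All other blocks have dimension $\lfloor r/(4J+2)\rfloor$.
Together they form a subvector $y$ of $x$ with at most $r$ coordinates. Since
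$J\le2\Lambda$, condition~\eqref{eq:regime} gives every block dimension at least
$cC_0\Lambda$.

A \emph{key} is a vector $\kappa$ attached to a block $y_\kappa$ of some level $\ell$.
We write
\[
s_\kappa=\ip{\kappa}{\rho(y_\kappa/\lambda_\ell)},\qquad
t_\kappa=\lambda_\ell(s_\kappa+20).
\]
If $\|\kappa\|\le2$, then $0\le t_\kappa\le40\lambda_\ell$. We call $\beta(2s_\kappa)$
and $\beta(4s_\kappa)$ the \emph{gates} of $\kappa$.

A chain of level $0$ has the ordered keys $(\kappa,\theta)$, attached to the first
and second blocks of level $0$. It is the function
\begin{equation}\label{eq:base}
h=-t_\kappa-\beta(4s_\kappa)\,t_\theta .
\end{equation}
A chain of level $\ell\ge1$ is made from two chains $h_1,h_2$ of level $\ell-1$, which
have separate keys on the same blocks, and from keys $\kappa,\kappa'$ on the two
blocks of level $\ell$. Let $\gamma_i$ be the gate $\beta(4s)$ of the last key of
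$h_i$. With $B_0=80\lambda_0$ and $B_\ell=2B_{\ell-1}+80\lambda_\ell$, define
\begin{equation}\label{eq:rec}
h=(1-\beta(2s_\kappa))\,h_1+\beta(2s_\kappa)\,(h_2-B_{\ell-1}-\gamma_2t_{\kappa'})
-\big[1-(1-\gamma_1)(1-\beta(4s_\kappa))\big]t_\kappa .
\end{equation}
Its keys are ordered as follows: those of $h_1$, then $\kappa$, then those of $h_2$,
then $\kappa'$.

Now take a chain $h$ of level $J$, which has fewer than $4M$ keys. With $R=R_0M$, set
\[
f=U+\chi(\|y\|/R)\,h,\qquad
U=\sum_{\ell=0}^J\ \sum_{\text{blocks }v\text{ of level }\ell}
(\|v\|-4\lambda_\ell)_+^2 .
\]
Let $(\kappa_j,\theta_j)$, $j=1,\dots,M$, be the keys of its level-$0$ chains. Apart
from its gates, $\theta_j$ enters $f$ only through the term $\ip{\theta_j}{S_j}$,
where
\[
S_j=-\lambda_0\,\chi(\|y\|/R)\,W_j\,\beta(4s_{\kappa_j})\,
\rho(y_{\theta_j}/\lambda_0).
\]
Here $W_j$ is the product of the $J$ weights, of the form $\beta(2s_\kappa)$ or
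$1-\beta(2s_\kappa)$, that multiply the $j$th level-$0$ chain. No $S_j$ depends on
$\theta_1,\dots,\theta_M$.

\begin{lemma}\label{lem:chain}
There are absolute constants $\lambda_0,R_0\ge1$ such that the following holds when
all keys have norm in $[1/2,2]$.
\begin{enumerate}
\item[(a)] The function $f$ is $C$-smooth, and $f(0)-\inf f\le B_J\le320\lambda_0M$.
\item[(b)] We have $\|\nabla f\|\ge1/4$ at every point where the last key has $s<1$.
\item[(c)] For any vectors $b_j$ of norm at most $1$, the first two derivatives of
$\sum_j\ip{b_j}{S_j}$ are bounded by $C$. This remains true if some gates are
replaced by $0$.
\end{enumerate}
\end{lemma}

Next we choose the keys and the local objectives. All keys other than the $\theta_j$
are independent uniformly random unit vectors. Put
\[
a_j=16\big(s_{\kappa_j}\,\chi(\|y\|/(2R))-1/8\big).
\]
Then $a_j\ge2$ on the support of $S_j$, while $a_j<0$ if $s_{\kappa_j}<1/8$ or
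$\|y\|\ge4R$. For spherical directions, let $\Psi_j$ be the map of
Lemma~\ref{lem:mask} for $a_j$ and $R_1=4R$. For coordinate directions, let
$\Psi_j=0$.

Group the agents into $N'=\lfloor N/2\rfloor$ pairs, and let $\eta=N/(2\sqrt{nN'})$,
so that $\eta^2\le N/n$. For each pair $\nu$ and each $j$, draw an independent
standard Gaussian element $(\xi_{\nu j},\xi'_{\nu j})$ of $\R^n\oplus\cH$. The two
agents $i$ of the pair receive
\[
b_{ij}=\eta\,\xi_{\nu j},\qquad w_{ij}=\pm\eta\ip{\xi'_{\nu j}}{\Psi_j},
\]
with opposite signs. An unpaired agent receives $b_{ij}=0$ and $w_{ij}=0$. Finally,
\begin{equation}\label{eq:local}
\theta_j=\frac1N\sum_ib_{ij}\sim\mathcal N(0,I_n/n),\qquad
f_i=f+\sum_{j=1}^M\big(\ip{b_{ij}-\theta_j}{S_j}+w_{ij}\big).
\end{equation}
The average of the $f_i$ is exactly $f$.

\begin{lemma}\label{lem:adm}
Let $L_0=C_2\sqrt{Nd\Lambda/r}$ for spherical directions and $L_0=C_2\sqrt N$ for
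coordinate directions. If $C_2$ and $C_0$ are large enough, then with probability at
least $9/10$ every $\|\theta_j\|$ lies in $[1/2,2]$ and every $f_i$ is $L_0$-smooth.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:lower}}
Number the keys in order. The \emph{data} of $\theta_j$ are the Gaussian elements with
index $j$. The data of any other key are the key itself. A point \emph{touches}
$\kappa$ if $s_\kappa\ge1/8$ there.

Obtain $f_i^{[m]}$ and $S_j^{[m]}$ by replacing with $0$ the gates of all keys
numbered $m$ or higher, as well as each $w_{ij}$ whose $\kappa_j$ is such a key. We
use three facts.
\begin{enumerate}
\item[(F1)] If $x$ touches no key numbered $m$ or higher, then $f_i=f_i^{[m]}$ near
$x$.
\item[(F2)] The function $f_i^{[m]}$ depends only on the data of keys $1,\dots,m$.
\item[(F3)] If key $m$ is $\theta_j$, then its data enter $f_i^{[m]}$ only through
$\ip{b_{ij}}{S_j^{[m]}}+w_{ij}$. The maps $S_j^{[m]}$ and $\Psi_j$ are determined by
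earlier keys.
\end{enumerate}
Fact (F1) follows from the supports of the gates and masks. For (F2), induction
on~\eqref{eq:base} and~\eqref{eq:rec} shows that, except for the first key, each
$t_\kappa$ is multiplied by a factor that vanishes when the gates of $\kappa$ and of
its predecessor vanish. Also, $S_j$ contains a gate of $\kappa_j$. Fact (F3) holds
because $\ip{\theta_j}{S_j}$ cancels in~\eqref{eq:local}.

Let $Q=c_0Nd$ with $c_0\le1$, and consider an algorithm whose total cost never exceeds
$MQ/2$. We treat its output as a last call of cost $0$. Its \emph{surrogate run} keeps
a counter $m$, initially $1$. When the algorithm names the points of a call, the
counter increases by one if one of them touches key $m$. The call is then answered
from $f_i^{[m]}$, using the updated counter.

Call a touch \emph{early} if the number of the key exceeds the value of the counter
when the point is named. By (F1), the surrogate and true runs coincide if there is no
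early touch. By (F2), the run does not use the data of a key until the counter
reaches that key. At most $MQ+2$ points are named, so~\eqref{eq:tail} bounds the
probability of an early touch by $4M(MQ+2)e^{-cC_0\Lambda}$. This is at most $1/10$
for large $C_0$.

Stage $j$ consists of the calls answered while the counter points to $\theta_j$. It
is \emph{cheap} if the counter eventually passes $\theta_j$ and these calls cost at
most $Q$ in total.

\begin{lemma}\label{lem:stage}
If $c_0$ is small enough and $C_0$ is large enough, each stage is cheap with
probability at most $1/16$.
\end{lemma}

Suppose that the output touches the last key and that there is no early touch. Then
the counter passes every $\theta_j$, so more than $M/2$ stages are cheap. By
Lemma~\ref{lem:stage} and Markov's inequality, in the true run
\begin{equation}\label{eq:fail}
\mathbb P(\text{the output touches the last key})\le\frac1{10}+\frac18 .
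\end{equation}

It remains to rescale. Let $J$ be the largest integer with
$64L_0\cdot320\lambda_02^J\le T$. By~\eqref{eq:regime}, $J\ge0$ for large $C_0$, and
$cT/L_0\le M\le T$. Put
\[
\tilde f_i(x)=\frac{L\varrho^2}{L_0}f_i(x/\varrho),\qquad
\varrho=\frac{8L_0\sqrt\epsilon}{L}.
\]
On the event of Lemma~\ref{lem:adm}, these functions satisfy
Assumptions~\ref{as:smooth} and~\ref{as:rank}, with $\Pi$ the projection onto $y$.
Their average $\tilde f$ is $(CL/L_0)$-smooth. For spherical directions and
$r=\lfloor(Nd\tau^2)^{1/3}\rfloor$, Assumption~\ref{as:trace} then holds with
$H=(CL/L_0)\Pi$, because
\[
\tr H\le\frac{CLr^{3/2}}{C_2\sqrt{Nd\Lambda}}\le\tau L
\]
for large $C_2$. By Lemma~\ref{lem:chain}(b), $\|\nabla\tilde f(x)\|^2\ge4\epsilon$
unless $x/\varrho$ touches the last key.

Assume that an algorithm as in the theorem has expected total cost at most $MQ/16$ on
every problem in the class. Stop it before its cost exceeds $MQ/2$. By two uses of
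Markov's inequality, the stopped algorithm achieves
$\|\nabla\tilde f(\hat x)\|^2<4\epsilon$ with probability at least $1-1/4-1/8$ on each
problem in the class. Its rescaled output therefore touches the last key with
probability at least $(9/10)(5/8)$, which contradicts~\eqref{eq:fail}. So the
worst-case cost per agent is at least $MQ/(16N)\ge c\,dT/L_0$. The two values of $L_0$
give (i) and (ii).\qed

\section{Conclusion}
In the regime~\eqref{eq:regime}, we determined how much distributed methods with
independent random directions can gain from a global objective of low effective
dimension. For rank $r$, the exponent of $d$ is $1$ with coordinate directions and
$1/2$ with spherical directions. Under a trace bound it is $2/3$ with spherical
directions. We do not know whether the factor $\sqrt\Lambda$ or the additive term $dr$
can be removed. The lower bounds do not cover shared or adaptively chosen directions,
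raw function values, a positive smoothing radius, or classes in which every local
objective also has low effective dimension.

\appendix
\section{Auxiliary Facts}
If $z$ is uniform on $\mathbb{S}_{d-1}$ and $B$ is symmetric, then
\begin{equation}\label{eq:moments}
\E\,zz^T=\frac Id,\qquad
\E\big[\ip vz^2\,z^TBz\big]=\frac{\|v\|^2\tr B+2v^TBv}{d(d+2)} .
\end{equation}
If $\kappa$ is uniform on $\mathbb{S}_{k-1}$, or centered Gaussian with covariance at
most $I/k$, then
\begin{equation}\label{eq:tail}
\mathbb P(\ip\kappa v\ge t)\le e^{-kt^2/2}\qquad(\|v\|\le1,\ t>0).
\end{equation}
A vector with law $\mathcal N(0,I_k/k)$ has norm in $[1/2,2]$ with probability at least
$1-2e^{-ck}$.

We use Dudley's entropy bound and the Borell--TIS inequality~\cite{at} in the
following form. Let $X$ be a continuous centered Gaussian process with variances at
most $C$. Suppose that for each $t\le1$ its index set is covered by $(K/t)^k$ balls of
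radius $t$ in the canonical metric, where $K\ge2$ and $k\ge1$. Then
$\sup|X|\lesssim\sqrt{k\ln K+\ln(1/\delta)}$ with probability at least $1-\delta$.

A standard Gaussian element of a separable Hilbert space is a sequence of independent
$\mathcal N(0,1)$ coordinates in an orthonormal basis. After finitely many adaptively
chosen linear measurements, its conditional law is Gaussian with covariance $I-P$,
where $P$ projects onto the span of the measuring vectors. This follows by induction,
since each measuring vector is fixed given the past.

\section{Proof of Lemma~\ref{lem:descent}}
For either law of $z$ and any $\dim V\le r$, the vector $d\ip bzP_Vz$ has mean $P_Vb$
and second moment at most $\omega\|b\|^2$. In the spherical case this
is~\eqref{eq:moments}. Let $\varepsilon^k=g^k-P_k\nabla f(x^k)$. This error is zero
after a snapshot, and the projection changes only then. Since the agents sample
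independently, the expectation given the past satisfies
\[
\E_k\|\varepsilon^{k+1}\|^2\le(1-p)\|\varepsilon^k\|^2
+\frac{\omega L^2\alpha^2}{qN}\|g^k\|^2
=(1-p)\|\varepsilon^k\|^2+\frac p{16}\|g^k\|^2 .
\]
Because $g^k$ lies in the range of $P_k$, smoothness gives
\[
f(x^{k+1})\le f(x^k)-\frac\alpha2\|P_k\nabla f(x^k)\|^2
-\frac\alpha2(1-\alpha L)\|g^k\|^2+\frac\alpha2\|\varepsilon^k\|^2 .
\]
We have $\alpha L\le1/4$. Hence the nonnegative quantity
$f(x^k)-\inf f+\frac{\alpha}{2p}\|\varepsilon^k\|^2$ decreases in conditional
expectation by at least $\frac\alpha4(\|P_k\nabla f(x^k)\|^2+\|g^k\|^2)$ at each step.
Its initial value is at most $\Delta$, and summing proves the claim.\qed

\section{Proof of Lemma~\ref{lem:gain}}
The projection $P'$ does not depend on $\|z\|$, so we may take $z$ standard Gaussian.
For $A''\in\spn\{A,A'\}$, condition~\eqref{eq:flat} gives
$\|PA''\|_F^2\le\operatorname{rank}(P)\|A''\|^2\le\|A''\|_F^2/2$. Thus $B=(I-P)A''$
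satisfies $\|B\|^2\le(2C_1/d)\|B\|_F^2$.

Choose a Frobenius-orthonormal basis $(B_i)$ of the space of these operators. It has
at most two elements, and $P'-P$ projects onto $\spn\{B_iz\}$. The Gram matrix
$\Sigma_{ij}=\ip{B_iz}{B_jz}$ has mean $I$. Each of its entries has variance at most
$2\|B_i^*B_j\|_F^2\le4C_1/d$. By Chebyshev's inequality, $\Sigma\succeq I/2$ fails with
probability at most $64C_1/d$.

When $\Sigma\succeq I/2$, we have $\tr(\Pi_0(P'-P))\le2\sum_i\|\Pi_0B_iz\|^2$. The
right side has mean at most $2\sum_in\|B_i\|^2\le8C_1n/d$. In every case the trace is
at most $2$. Its expectation is therefore at most $(8n+128)C_1/d$.\qed

\section{Proof of Lemma~\ref{lem:mask}}
Let $\varphi$ be a feature map of the Gaussian kernel on $\R^{2d}$, so that
$\ip{\varphi(Z)}{\varphi(Z')}=e^{-\|Z-Z'\|^2/2}$. Its first three derivatives are
bounded by $C$ in operator norm, and
\begin{equation}\label{eq:kernel}
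\ip{D\varphi(Z)u}{D\varphi(Z')u'}
=e^{-\|Z-Z'\|^2/2}\big(\ip u{u'}-\ip u{Z-Z'}\ip{u'}{Z-Z'}\big).
\end{equation}
We wrap $\R^d$ onto a torus by $\iota(x)=R_1(\cos(x_l/R_1),\sin(x_l/R_1))_{l\le d}$.
The derivative $D\iota(x)$ is an isometry, and $\|D^2\iota\|\le1$. Define
\[
\Psi=\bigoplus_{t=0}^\infty8^{-t}\beta_t\varphi_t,\qquad
\beta_t=\beta(2^ta),\qquad\varphi_t=\varphi(2^t\iota).
\]
This series and its derivative converge uniformly, and $\Psi=0$ on $\{a\le0\}$.

\smallskip\noindent\emph{Part (a).}
Fix $x,x'$ and $\sigma,\sigma'$. Let $A$ be $\sigma$ times the derivative of
$(S,\Psi)$ at $x$ plus $\sigma'$ times its derivative at $x'$. Put
$\varpi=\|\iota(x)-\iota(x')\|$. Then $\|D\iota(x)-D\iota(x')\|\le\varpi$. If
$a(x),a(x')>0$, then $\|y\|,\|y'\|<R_1$, and comparing arcs with chords gives
$\|y-y'\|\le2\varpi$. Define
\[
\mathcal Q_t(b,b')=(b+b')^2+\min\{1,4^t\varpi^2\}(b^2+b'^2),\qquad
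\Gamma_t=\mathcal Q_t\big(\sigma\beta_t(x),\sigma'\beta_t(x')\big),
\]
and let $\Gamma=\sum_t16^{-t}\Gamma_t$. It suffices to show that
$d\,\Gamma\lesssim\|A\|_F^2$ and $\|A\|^2\lesssim\Gamma$.

For the first bound, take a unit vector $v$ orthogonal to $\nabla a(x)$ and
$\nabla a(x')$, such that $u=D\iota(x)v$ and $u'=D\iota(x')v$ are orthogonal to
$\iota(x)-\iota(x')$. These conditions define a subspace of dimension at least $d-4$.
Write $b=\sigma\beta_t(x)$, $b'=\sigma'\beta_t(x')$ and
$K=e^{-4^t\varpi^2/2}\ip u{u'}$. By~\eqref{eq:kernel}, component $t$ of $Av$ has
squared norm
\[
16^{-t}(b^2+b'^2+2Kbb')=16^{-t}\big(K(b+b')^2+(1-K)(b^2+b'^2)\big).
\]
If $2^t\varpi\ge1$, then $|K|\le e^{-1/2}$, and the left side is at least
$c16^{-t}\Gamma_t$. If $2^t\varpi<1$, then $\ip u{u'}\ge1/2$, so $K\ge c$ and
$1-K\ge4^t\varpi^2/4$. The right side then gives the same bound. Hence
$\|A\|_F^2\ge c(d-4)\Gamma$.

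For the second bound we need the following claim. Let $F$ be a map into a Hilbert
space that is bounded by $C$, is supported in $\{a\ge2^{-t}\}$, and satisfies
$\|F(x)-F(x')\|\le C2^t\varpi$ if $a(x),a(x')>0$. Then
\begin{equation}\label{eq:claim}
\|\sigma F(x)+\sigma'F(x')\|^2\lesssim\Gamma_{t+2}.
\end{equation}
To prove it, we may assume by symmetry that $a(x)\ge2^{-t}$, so $\beta_{t+2}(x)=1$.
\begin{itemize}
\item If $a(x')\ge2^{-t-1}$, then $\beta_{t+2}(x')=1$. The claim follows by writing
the vector as $(\sigma+\sigma')F(x)+\sigma'(F(x')-F(x))$.
\item If $0<a(x')<2^{-t-1}$, then the left side is at most $C\sigma^2$. Also
$2^{-t-1}\le a(x)-a(x')\lesssim\varpi$, so $\Gamma_{t+2}\ge c\sigma^2$.
\item If $a(x')\le0$, then the left side is at most $C\sigma^2$, and
$\beta_{t+2}(x')=0$ gives $\Gamma_{t+2}\ge\sigma^2$.
\end{itemize}

Now let $v$ be any unit vector. By~\eqref{eq:claim} with $F=\partial_vS$ and $t=0$, the
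$\R^n$-component of $Av$ has squared norm at most $C\Gamma_2$. Component $t$ of $Av$
equals
\[
8^{-t}\big(b\,\partial_v\varphi_t(x)+b'\partial_v\varphi_t(x')\big)
+4^{-t}\big(\sigma F_t(x)+\sigma'F_t(x')\big),\qquad
F_t=\beta'(2^ta)\,(\partial_va)\,\varphi_t .
\]
We have $\|\partial_v\varphi_t\|=2^t$ and
$\|\partial_v\varphi_t(x)-\partial_v\varphi_t(x')\|\lesssim2^t\min\{1,2^t\varpi\}$.
So the first term has squared norm at most $C16^{-t}\Gamma_t$. By~\eqref{eq:claim},
the second has squared norm at most $C16^{-t}\Gamma_{t+2}$. Summing over $t$ gives
$\|Av\|^2\lesssim\Gamma$.

\smallskip\noindent\emph{Part (b).}
We have $\ip{\xi'}{\Psi}=\sum_t8^{-t}\beta_t\,G_t(2^t\iota)$, where the $G_t$ are
smooth Gaussian fields with the Gaussian kernel as covariance. Only the ball of radius
$2^tR_1\sqrt d$ in $\R^{2d}$ matters for $G_t$. Apply the supremum bound of Appendix~A
to $G_t(Z)$, $\partial_uG_t(Z)$ and $\partial_u^2G_t(Z)$, indexed by $Z$ in this ball
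and unit vectors $u$. Their canonical metrics are at most $C(\|Z-Z'\|+\|u-u'\|)$.
With probability at least $1-2^{-t-1}\delta$, all three suprema are at most
\[
K_t=C\sqrt{d\ln(2^tdR_1)+\ln(1/\delta)} .
\]
Term $t$ of the series and its first two derivatives are then bounded by
$C2^{-t}K_t$. A union bound and summation over $t$ give the Hessian bound. Letting
$\delta\to0$ shows that the series converges almost surely with two
derivatives.\qed

\section{Proof of Lemma~\ref{lem:chain}}
By induction, a chain of level $\ell$ takes values in $[-B_\ell,0]$, and
$B_\ell\le320\lambda_02^\ell$. In particular
$B_\ell/\lambda_\ell^2\le320(8/9)^\ell/\lambda_0$.

\smallskip\noindent\emph{Parts (a) and (c).}
The first and second derivatives of $s_\kappa$ and of its gates are at most
$C/\lambda_\ell$ and $C/\lambda_\ell^2$. Let $G_\ell$ and $L_\ell$ be the suprema of
the gradient and Hessian norms of chains of level $\ell$. Since~\eqref{eq:rec} takes a
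convex combination of $h_1$ and $h_2$, the product rule gives
\[
G_\ell\le G_{\ell-1}+\frac{CB_\ell}{\lambda_\ell},\qquad
L_\ell\le L_{\ell-1}+\frac{CG_{\ell-1}}{\lambda_\ell}+\frac{CB_\ell}{\lambda_\ell^2}.
\]
For fixed $\lambda_0$ this yields $G_\ell\lesssim(4/3)^\ell$ and $L_\ell\lesssim1$. The
cutoff at radius $R\ge2^J$ adds at most $C(G_J/R+B_J/R^2)\lesssim1$ to the Hessian
bound, and $U$ is $2$-smooth. Also $f(0)\le0$ and $f\ge-B_J$. This proves (a).

The function in (c) is formed by the same convex combinations, starting from functions
bounded by $C$ together with two derivatives. Level $\ell$ multiplies this bound by at
most $1+C/\lambda_\ell$, and the cutoff multiplies it by at most $C$. The product of
these factors is bounded.

\smallskip\noindent\emph{Part (b).}
We first treat a single block $v$ of level $\ell$ with key $\kappa$. Consider
$(\|v\|-4\lambda_\ell)_+^2+\psi(s_\kappa)$ at a point where
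\begin{equation}\label{eq:block}
s_\kappa<1,\qquad-CB_\ell\le\psi'(s_\kappa)\le-\lambda_\ell,
\end{equation}
with $C$ independent of $\lambda_0$. We claim that its gradient has norm at least
$1/4$.

If $\|v\|\ge5\lambda_\ell$, the first term has gradient norm at least
$2\lambda_\ell$. The second has gradient norm at most
$CB_\ell/\lambda_\ell\le\lambda_\ell$, for large $\lambda_0$. If
$\|v\|<5\lambda_\ell$, the gradient is $c_1v-c_2\kappa$ with $c_1\ge0$ and $c_2\ge1$.
Its norm is at least $\|\kappa\|\ge1/2$ when $c_1=0$ or $\ip\kappa v\le0$. In the
remaining case, $\|v\|>4\lambda_\ell$ and $0<\ip\kappa v<\lambda_\ell$. The cosine of
the angle between $\kappa$ and $v$ is then below $1/2$, so the component of $\kappa$
orthogonal to $v$ has norm at least $\sqrt3/4$. This proves the claim.

We now prove the following statement by induction on $\ell$. \emph{Let $h$ be a chain
of level $\ell$ with last key $\kappa^*$, and let $0\le b\le40\lambda_{\ell+1}$.
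Wherever $s_{\kappa^*}<1$, the function $U+h-b\beta(4s_{\kappa^*})$ has gradient norm
at least $1/4$ in some block of level at most $\ell$.} In each use
of~\eqref{eq:block} below, the bound $|\psi'|\le CB_\ell$ follows from the ranges of
the terms and from $b\le B_\ell$.

For $\ell=0$, condition~\eqref{eq:block} holds for $\kappa$ if $s_\kappa<1$, and for
$\theta$ otherwise. For $\ell\ge1$, let $\Omega$ be the square bracket
in~\eqref{eq:rec}. Since $h_2-B_{\ell-1}-\gamma_2t_{\kappa'}\le h_1$ and
$t_\kappa\ge0$, we have $\partial h/\partial s_\kappa\le-\Omega\lambda_\ell$. There are
three cases.
\begin{itemize}
\item If $s_\kappa<1$ and $\Omega=1$, then~\eqref{eq:block} holds for $\kappa$.
\item If $\Omega<1$, then $s_\kappa<1/2$ and $\gamma_1<1$. As a function of the lower
blocks, $h$ equals $h_1-(1-\beta(4s_\kappa))t_\kappa\gamma_1$ plus a constant. The
induction hypothesis applies to $h_1$.
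\item If $s_\kappa\ge1$, then $h=h_2-\gamma_2t_{\kappa'}-B_{\ell-1}-t_\kappa$. If
$\gamma_2<1$, the induction hypothesis applies to $h_2$. If $\gamma_2=1$,
then~\eqref{eq:block} holds for $\kappa'=\kappa^*$.
\end{itemize}
Taking $\ell=J$ and $b=0$ proves (b) for $\|y\|<R$.

Finally, let $\|y\|\ge R$. The squared scales of all blocks sum to at most
$4\lambda_J^2$, so $\|\nabla U\|\ge2(\|y\|-8\lambda_J)\ge R$ for large $R_0$. The
gradient of $\chi(\|y\|/R)h$ has norm at most $C2^J\le R/2$.\qed

\section{Proof of Lemma~\ref{lem:adm}}
Every block has dimension at least $cC_0\Lambda$, and $NM\le e^\Lambda$. By
Appendix~A, Lemma~\ref{lem:mask}(b) with $\delta=1/(100NM)$, and a union bound, the
following hold for all indices with probability at least $9/10$:
\[
\|\theta_j\|\in[1/2,2],\qquad\|b_{ij}\|\le2\sqrt N,\qquad
\ip{\kappa_j}{\kappa_{j'}}\le10^{-4}\ \ (j\ne j'),\qquad
\sup\|\nabla^2w_{ij}\|\lesssim\eta\sqrt{d\Lambda}.
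\]
Suppose that $k$ of the keys $\kappa_j$ have $s_{\kappa_j}\ge1/8$ at one point.
Summing these inequalities gives $k/8\le10\sqrt{k+10^{-4}k^2}$, so $k\le2\cdot10^4$.
Hence, for each $i$, at most $2\cdot10^4$ of the $w_{ij}$ have nonzero Hessian at any
point. By Lemma~\ref{lem:chain}(a) and (c), $f_i$ is smooth with constant
$C(\sqrt N+\eta\sqrt{d\Lambda})\lesssim\sqrt{Nd\Lambda/r}$. For coordinate directions
there are no masks, and the constant is $C\sqrt N$.\qed

\section{Proof of Lemma~\ref{lem:stage}}
Let $\theta_j$ be key $m$. Condition on the algorithm's own randomness, the data of
all earlier keys, and the run up to the moment when the counter reaches $m$. The data
of $\theta_j$ and all directions not yet drawn keep their original laws.

Consider an auxiliary run that continues to answer from $f_i^{[m]}$ without testing
for touches. It stops at the output, or just before its cost would exceed $Q$. If
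stage $j$ is cheap, then one of the at most $2Q+2$ points named in this run touches
$\theta_j$.

By (F3), every answer from pair $\nu$ is a known quantity plus a linear measurement of
$(\xi_{\nu j},\xi'_{\nu j})$. In a directional call, the measuring vectors are the
derivatives of $\eta(S_j^{[m]},\pm\Psi_j)$ along $z$ at the two points. An unpaired
agent gives known answers. For the analysis, we reveal the whole Gaussian element of a
pair as soon as its calls have cost at least $d/(4C_1)$. Any snapshot triggers this.
Given the past, the elements of the pairs are independent Gaussians with covariances
$I-P_\nu$, where $P_\nu=I$ for a revealed pair.

Let $\Pi_0$ be the projection of $\R^n\oplus\cH$ onto $\R^n$, and let
$X=\sum_\nu\tr(\Pi_0P_\nu)$. An unrevealed pair has
$\operatorname{rank}P_\nu\le d/(2C_1)$. By Lemmas~\ref{lem:gain}, \ref{lem:mask}(a)
and~\ref{lem:chain}(c), the answer to a spherical call increases $X$ by at most $Cn/d$
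in conditional expectation. The same holds for a coordinate call. Indeed, it measures
nothing unless $z$ is one of the at most $r$ coordinates of $y$, and then it increases
$X$ by at most $2$. At most $4C_1Q/d$ pairs are revealed, and each adds at most $n$.
Hence $\E X\le CnQ/d$ at the end of the run.

Let $\mu$ be the conditional mean of $\theta_j$, which is a martingale. The conditional
covariance of $\theta_j$ is at most $I/n$ and has trace $1-X/(nN')$. Since
$\E\|\theta_j\|^2=1$, at the end of the run
\[
\E\|\mu\|^2=\frac{\E X}{nN'}\le\frac{CQ}{Nd}=Cc_0 .
\]
For small $c_0$, Doob's inequality shows that $\|\mu\|$ ever exceeds $1/160$ with
probability at most $1/32$. Suppose that $\|\mu\|\le1/160$ when a point is named. The
point touches $\theta_j$ only if $\ip{\theta_j-\mu}{\rho}\ge1/16$, where the vector
$\rho$ has norm at most $10$ and is fixed given the past. By~\eqref{eq:tail}, this has
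conditional probability at most $e^{-cn}$. The stage is therefore cheap with
probability at most $1/32+(2Q+2)e^{-cn}$, which is at most $1/16$ for large
$C_0$.\qed

\end{document}
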